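# KNOW THE NOISE, CALIBRATE THE EDGE: DISPERSION-FREE CONDITIONAL COVERAGE UNDER SIM-TO-REAL SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal interval whose scale is learned in a simulator can be corrected on real data with one scalar. The level–dispersion theorem of Anonymous (2027) bounds the resulting loss of pointwise coverage by the dispersion of the log scale-ratio, a term that does not decrease with the number $n$ of real samples. We remove this term under the assumptions of that theorem, still using one scalar. For every known noise law and every scale ratio, however rough and in any dimension, the mean shortfall of conditional coverage is $O(1/\log n)$. The new scalar keeps distribution-free marginal validity and, up to sampling error, does not exceed the smallest conditionally valid scalar. For Gaussian, Laplace and other gamma-type errors, we show that the minimax shortfall is $(K+o(1))/\log^2 n$ with an explicit $K$, and we find the best pointwise guarantee. For Gaussian errors, widening our interval by a factor $A>1$ leaves at most a fraction $n^{-\gamma(A)+o(1)}$ of inputs undercovered, where $\gamma(A)=\max\{\frac2\pi\arccos\frac1A,\,1-A^{-2}\}$. This exponent is optimal, even among stratified and localized rules.

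## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005; Lei et al., 2018) controls coverage on average over inputs. Coverage at an individual input also depends on how well the interval follows the local noise scale. When real labels are scarce, that scale can be learned in a simulator, and it is then wrong by an unknown factor $e^{\lambda(x)}$.

Anonymous (2027) correct this error with the split-conformal scalar $\hat s_{\rm cp}$. Their main result, Theorem 2, assumes multiplicative noise whose law is shared with the simulator. It states that, with probability $1-\beta$, for all $x$,

$$\mathrm{Cov}(\hat s_{\rm cp}\mid x)\ge 1-\alpha-C_f\tilde t\Big(\big|e^{\bar\lambda-\lambda(x)}-1\big|+\mathbb E\big|e^{\bar\lambda-\lambda(X)}-1\big|\Big)-O\Big(\sqrt{\tfrac{\log(2/\beta)}n}\Big).\tag{1}$$

Here $\bar\lambda$ is a reference level, $C_f$ bounds the noise density, and $\tilde t$ is the rescaled threshold. They describe the middle term, the *dispersion*, as irreducible. Their stratified version shrinks it when $\lambda$ is Lipschitz in a known one-dimensional index.

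This paper asks whether the term can be removed with no assumption on $\lambda$. The function $\lambda$ cannot then be learned at any uniform rate. However, the log-scores are noisy observations of $\lambda(X)$ with a known noise law, and this suffices to locate the upper edge of its distribution. Our contributions:

(i) **Edge calibration** (Section 3). We define a scalar $\hat s\ge\hat s_{\rm cp}$, which therefore inherits (1) and marginal validity. Up to sampling error, it is no larger than a scalar must be to cover at every input.

(ii) **A pointwise bound with no dispersion term** (Theorem 1). At an input with a fraction $p$ of the population at least as hard, the coverage loss is $O(\log^2(4/p)/\log n)$. This holds for every noise law, uniformly in $\lambda$.

(iii) **Exact answers for gamma-type errors** (Theorems 2–4). We obtain the minimax constant, the optimal pointwise guarantee, and the optimal dependence on the dispersion.

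(iv) **A separation from methods that ignore the noise law** (Proposition 1). Such a method either exceeds the conditionally valid width by a constant factor or has a constant shortfall in the worst case.

## 2 Problem Setup and Related Work

### 2.1 Problem Setup

Fix a predictor $h$ and a positive scale function $q$. We observe $n\ge3$ i.i.d. pairs from the real law $\mathbb Q$, with scores $V_i=|Y_i-h(X_i)|/q(X_i)$. The interval $h(x)\pm s\,q(x)$ has conditional coverage $\mathrm{Cov}(s\mid x)=\mathbb Q(V\le s\mid X=x)$. We seek lower bounds on this quantity at each $x$, and we summarize them by the *deficit*

$$\mathrm{Def}(s)=\mathbb E_X\big(1-\alpha-\mathrm{Cov}(s\mid X)\big)_+ .$$

Both quantities are computed with the calibration data held fixed. The level $\alpha\in(0,1)$ is fixed. Constants $c,C$ may depend on $\alpha$ and the noise law, but never on $\lambda$, $n$ or the covariate law.

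### 2.2 Related Work

**Conditional coverage.** Distribution-free conditional coverage is impossible without trivial widths, even approximately (Foygel Barber et al., 2021). Positive results restrict how the score law varies with $x$. Conrad et al. (2026) obtain the usual nonparametric rate for randomly localized calibration under Hölder smoothness. Min et al. (2026) give a general bound, covering localized methods and that of Gibbs et al. (2025), with score-estimation and conditional-mismatch terms. These guarantees are two-sided, and they can be much faster than ours when their structural conditions hold. They do not vanish uniformly over arbitrary $\lambda$.

**Endpoints of mixing distributions.** The closest mathematical work is Carpentier et al. (2021); see also Goldenshluger & Tsybakov (2004). Carpentier et al. estimate the smallest of $n$ Gaussian means, shared by a fraction $p\le1/2$ of them, at the minimax order $\log^2(1/p)/\log^{3/2}n$. That problem corresponds to log-normal noise here. We take from them the use of a test function that is bounded on a half-line and grows quickly beyond it. Our results cover arbitrary noise laws and give exact constants for scale mixtures.

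**Other ideas used.** Minimizing a functional over a confidence band goes back to Donoho (1988); Ignatiadis & Wager (2022) use it for mixing distributions. The branch $1-A^{-2}$ of our exponent is the heteroscedastic detection boundary of Cai et al. (2011), who treat a simple null. The arccosine branch arises because our null contains every mixture of smaller scales. Polyanskiy & Wu (2019) bound statistical moduli by complex analysis, and Brown & Grabovsky (2024) find a related arcsine exponent for extrapolating completely monotone functions.

## 3 Edge Calibration

### 3.1 Core decomposition

Suppose $|Y-h(X)|=\sigma_{\rm real}(X)Z$, with $Z$ independent of $X$. Put $\lambda=\log(\sigma_{\rm real}/q)$ and $W=\log Z$. Then

$$\log V=\lambda(X)+W,\qquad \mathrm{Cov}(s\mid x)=F_Z\big(se^{-\lambda(x)}\big).\tag{2}$$

We call $\lambda$ the *gap*. If $q$ is proportional to the simulator's scale, it equals the gap in (1) up to an additive constant. Otherwise it also includes the training error of $q$.

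Let $\mu$ be the law of $\lambda(X)$ and let $u=F_Z^{-1}(1-\alpha)$. For a probability law $\nu$ on $\mathbb R$, define
$$S_\nu(w)=\int\mathbb P(l+W>w)\,\nu(dl).$$
The log-scores have survival function $S_\mu$.

### 3.2 Three-step procedure

**Stage I: Simulation.** Obtain $q$ and the law of $Z$ from the simulator.

**Stage II: Edge estimation.** Let $\hat S$ be the empirical survival function of the log-scores, and set

$$d(S,S')=\sup_w\big|\sqrt{S(w)}-\sqrt{S'(w)}\big|,\qquad \epsilon=\frac{1+\sqrt{\log(2n/\beta)}}{\sqrt n}.$$

Call $\nu$ *feasible* if $d(S_\nu,\hat S)<\epsilon$. Define

$$\hat\ell=\inf\{t:\text{ some feasible }\nu\text{ is supported on }(-\infty,t]\},$$

with $\hat\ell=-\infty$ if no law is feasible. Feasibility amounts to at most $2n$ linear inequalities in $\nu$. It suffices to consider finitely supported laws with rational atoms and weights, so $\hat\ell$ is measurable.

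**Stage III: Deployment.** Let $\hat s_{\rm cp}$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score, or $+\infty$ if this index exceeds $n$. Deploy

$$\hat s=\max\{\hat s_{\rm cp},\ ue^{\hat\ell}\}.$$

## 4 Theory: Why the Dispersion Term Disappears

This section states the guarantees and then the lower bounds. Full proofs are in the appendices.

### 4.1 Model and benchmarks

**Assumption 1 (multiplicative noise).** $V=e^{\lambda(X)}Z$, where $Z>0$ is independent of $X$ and $\lambda$ is any measurable real function.

**Assumption 2 (known noise law).** The law of $Z$ is known and has a density with $C_0:=\sup_{0<z\le u}zf_Z(z)<\infty$.

The hypotheses stated for (1) imply both assumptions, with $C_0\le C_fu$. Integrating the density gives

$$F_Z(ue^{-r})\ge1-\alpha-C_0r\qquad(r\ge0).\tag{3}$$

The *rank* of an input is
$$p(x)=\mathbb Q\big(\lambda(X)\ge\lambda(x)\big).$$
It satisfies $\mathbb Q(p(X)\le t)\le t$, whatever the dispersion.

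The smallest scalar that covers at every input is $s^*=ue^{\sup\lambda}$. We also use a benchmark that is always finite:
$$\lambda_n=\inf\{t:\mathbb Q(\lambda(X)>t)\le1/n\},\qquad s_n=ue^{\lambda_n}\le s^*.$$

Finally, let $\hat f_W$ be the characteristic function of $W$. Let $N(T)$ be the infimum of the total variation norms of complex measures $m$ with $\hat m\hat f_W=1$ on $[-T,T]$. Wiener's lemma (Katznelson, 2004) says that $N(T)<\infty$ if $\hat f_W$ has no zero on $[-T,T]$. Since $\hat f_W(0)=1$, every noise law has $N(T)<\infty$ for some $T>0$.

### 4.2 Edge calibration removes the dispersion

**Theorem 1 (Dispersion-free pointwise coverage).** *Under Assumptions 1 and 2, the following hold on an event $\mathcal E$ of probability at least $1-\beta$.*

(a) Width. *$\hat\ell\le\lambda_n$ and $F_Z(u\hat s/s_n)\le1-\alpha+2\epsilon$.*

(b) Coverage. *Let $T>0$ satisfy $L:=\log\frac1{8\epsilon N(T)}>0$. Simultaneously for all $x$ with $p(x)>4e^{-L/8}$,*

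$$\mathrm{Cov}(\hat s\mid x)\ \ge\ 1-\alpha-\frac{32\,C_0\log^2(4/p(x))}{TL}.\tag{4}$$

*Consequently $\mathrm{Def}(\hat s)\le 215\,C_0/(TL)+4e^{-L/8}$.*

The procedure does not use $T$. From now on take $\beta=1/n$. Any sufficiently small fixed $T$ gives $L\sim\frac12\log n$, so for every noise law

$$\sup_\lambda\ \mathbb E\,\mathrm{Def}(\hat s)=O(1/\log n).$$

If $f_Z$ is continuous and positive at $u$, part (a) gives $\hat s\le(1+O(\epsilon))s_n$.

For comparison, suppose $F_Z$ is strictly increasing and $\lambda(X)$ is nondegenerate. The conditional coverage of $\hat s_{\rm cp}$ then converges to a nonconstant variable with mean $1-\alpha$. Its deficit has a positive limit.

### 4.3 Exact guarantees for gamma-type errors

Say that $Z$ has *gamma type $(a,b)$*, with $a,b>0$, if a constant multiple of $Z^b$ is $\mathrm{Gamma}(a,1)$. Gaussian errors have type $(\frac12,2)$ and Laplace errors have type $(1,1)$. Weibull, chi and exponential-power laws are also included. Define

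$$\Lambda=\max_{y>0}\frac y{\cosh y}=0.6627\ldots,\qquad K=\frac{\pi^2\Lambda^2\,uf_Z(u)}b,\qquad \Theta(\gamma)=\max\Big\{\cos^2\frac{\pi\gamma}2,\ 1-\gamma\Big\}.$$

The first term in $\Theta$ is the larger for $0<\gamma<\frac12$, and the second for $\frac12<\gamma<1$.

**Theorem 2 (Sharp pointwise coverage).** *Let $Z$ have gamma type $(a,b)$, and put $\tau_n=(\log n-10\log\log n)/\pi$. For $n\ge n_0(a)$ the following hold on $\mathcal E$, with all $o(1)$ terms uniform in $\lambda$ and $x$.*

(a) *For every $x$ with $\phi_n(x):=\tau_n^{-1}\operatorname{arccosh}\sqrt{(1+1/\log n)/p(x)}<\pi/2$,*
$$\mathrm{Cov}(\hat s\mid x)\ \ge\ F_Z\big(u\cos^{2/b}\phi_n(x)\big).$$

(b) *$\mathrm{Def}(\hat s)\le(K+o(1))/\log^2n$.*

(c) *For fixed $\gamma\in(0,1)$ and every $x$ with $p(x)\ge n^{-\gamma}$,*
$$\mathrm{Cov}(\hat s\mid x)\ge F_Z\big(u(\Theta(\gamma)-o(1))^{1/b}\big).$$

**Corollary 1 (Full coverage outside a polynomially small set).** *In the same setting, fix $A>1$. On $\mathcal E$,*

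$$\mathbb Q\big(\mathrm{Cov}(A\hat s\mid X)<1-\alpha\big)\le n^{-\gamma(A)+o(1)},\qquad \gamma(A)=\max\Big\{\frac2\pi\arccos A^{-b/2},\ 1-A^{-b}\Big\}.$$

The same scalar also benefits from a small dispersion without knowing it. Put
$$D_n(\sigma)=\sigma\,\frac{\log^2(e/\sigma)}{\log^2n}.$$

**Theorem 3 (Dependence on the dispersion).** *Let $Z$ have gamma type, and suppose $\sup\lambda-\inf\lambda\le\sigma$ with $0<\sigma\le1$. For large $n$, on $\mathcal E$,*
$$\mathrm{Def}(\hat s)\le C\big(D_n(\sigma)+\epsilon\big).$$

The corresponding dispersion term in (1) is of order $\sigma$.

### 4.4 Matching lower bounds

Arbitrarily wide intervals have no deficit, so a lower bound needs a restriction on width. A *rule* outputs a multiplier $\tilde s(x)$, which may depend on $x$, on all the calibration data and on independent randomness. Its conditional coverage is $F_Z(\tilde s(x)e^{-\lambda(x)})$. For the lower bounds, fix an atomless covariate law and let the residual signs be independent fair coins.

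A sequence of rules is *$\eta_n$-tight* if

$$\sup_{\lambda\text{ bounded}}\ \mathbb P\big(\tilde s(X)>(1+\eta_n)s^*\big)\to0,$$

where $X$ is an independent test input. It is *tight* if this holds for some $\eta_n=o(\log^{-2}n)$. Tightness asks only that the rule not exceed the width needed at the hardest input. Edge calibration is $O(\epsilon)$-tight in all the cases below.

**Theorem 4 (Optimality).** *In (a)–(c), let $Z$ have gamma type $(a,b)$.*

(a) Constant. *Every tight rule has $\sup_\lambda\mathbb E\,\mathrm{Def}(\tilde s)\ge(K-o(1))/\log^2n$.*

(b) Pointwise profile. *For every tight rule there are gaps, depending on $n$, that attain their maximum on a set $B$ of probability at least $p$ and satisfy*
$$\mathbb P\big(\mathrm{Cov}(\tilde s\mid X)\le F_Z(u\theta^{1/b})\ \big|\ X\in B\big)\to1 .$$
*This holds in each of two cases:*

- *$p\in(0,1)$ is fixed and $\theta=\cos^2\big((\pi-o(1))\operatorname{arccosh}(p^{-1/2})/\log n\big)$;*
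- *$p=n^{-\gamma}$, where $\gamma\in(0,1)$ and $\theta\in(\Theta(\gamma),1)$ are fixed.*

*In particular, no tight rule improves the exponent $\gamma(A)$.*

(c) Dispersion. *Let $\sigma_n\in[1/n,1]$ and $\eta_n=o(D_n(\sigma_n))$. For large $n$, every $\eta_n$-tight rule has $\mathbb E\,\mathrm{Def}(\tilde s)\ge cD_n(\sigma_n)$ for some gap with $\sup\lambda-\inf\lambda\le\sigma_n$.*

(d) Other noise laws. *Let $f_Z(u)>0$ and $c\le R_n=o(\log^2n)$. Suppose $f_W$ has a bounded analytic extension to a neighborhood of $\{|\operatorname{Im}w|\le R_n\}$, with $\|f_W(\cdot+iv)\|_1\le n$ for $|v|\le R_n$. Then every tight rule has*
$$\sup_\lambda\mathbb E\,\mathrm{Def}(\tilde s)\ge\big(\tfrac15-o(1)\big)\,uf_Z(u)\,R_n/\log^2n .$$

Anonymous (2027, Theorem 3) note that (1) survives without knowledge of the noise law. Our improvement cannot.

**Proposition 1 (The noise law is needed).** *A rule that is $1$-tight under Laplace errors has $\liminf_n\sup_\lambda\mathbb E\,\mathrm{Def}(\tilde s)>0$ under Gaussian errors.*

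**Takeaway.** The dispersion term is irreducible for tight rules that ignore the noise law. Once the law is used, the term can be removed, and edge calibration does so optimally for gamma-type errors.

## 5 EXAMPLES

Table 1: Worst-case expected deficit of edge calibration.

| Noise law | Deficit | Optimality among tight rules |
|---|---|---|
| Gamma type | $(K+o(1))/\log^2n$ | exact constant |
| Student-$t$ errors | $\asymp\log^{-2}n$ | exact order |
| Log-normal $Z$ | $\asymp\log^{-3/2}n$ | exact order |
| Band-limited $f_W$ below | $\asymp\log^{-1}n$ | exact order |
| Beta $Z$ | $O(n^{-c})$ | exponent not determined |

**Gaussian errors.** At $\alpha=0.05$, $K\approx0.497$. Widening by $10\%$ gives $\gamma(A)\approx0.27$. Also $\gamma(\sqrt2)=\frac12$ and $\gamma(2)=\frac34$.

**Other upper bounds.** Suppose $\mathbb E|W|<\infty$ and $T\ge1$. Take $\hat m=\chi/\hat f_W$, where $\chi$ is the trapezoid equal to $1$ on $[-T,T]$ and $0$ outside $[-T-1,T+1]$. Cauchy–Schwarz and Plancherel give $\|m\|_1\le C(\|\hat m\|_2+\|\hat m'\|_2)$. Hence

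$$N(T)\le C\sqrt T\sup_{|\omega|\le T+1}|\hat f_W(\omega)|^{-2}.$$

For $t_k$ errors, $|\hat f_W(\omega)|$ is proportional to $|\Gamma(\frac{1+i\omega}2)\Gamma(\frac{k-i\omega}2)|\ge ce^{-C|\omega|}$. For log-normal $Z$ it equals $e^{-c\omega^2}$. For $\mathrm{Beta}(a,b)$ it is proportional to $|\Gamma(a+i\omega)/\Gamma(a+b+i\omega)|\ge c(1+|\omega|)^{-b}$. Thus $N(T)\le n^{1/4}$ for $T=c\log n$, $c\sqrt{\log n}$ and $n^c$ respectively, and Theorem 1 applies.

**Other lower bounds.** Theorem 4(d) applies to $t_k$ errors with $R_n=\pi/4$, since $f_W(w)\propto e^w(1+e^{2w}/k)^{-(k+1)/2}$. It applies to log-normal $Z$ with $R_n=c\sqrt{\log n}$; that rate is essentially due to Carpentier et al. (2021).

Finally, take $f_W(w)\propto\operatorname{sinc}^2w+\operatorname{sinc}^2(w-1)$, where $\operatorname{sinc}w=\sin w/w$. This density is positive and satisfies $|f_W(w+iv)|\le Ce^{2|v|}/(1+w^2)$, so $R_n=\frac13\log n$ is allowed. The law satisfies Assumption 2, although $f_Z$ is unbounded. The universal rate $1/\log n$ is therefore optimal under our assumptions.

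## 6 Conclusion

A known noise law lets one scalar achieve asymptotic conditional coverage uniformly over all sim-to-real gaps. The guarantee concerns undercoverage only. Easy inputs remain overcovered, and $\hat s$ can be much larger than $\hat s_{\rm cp}$ when the dispersion is large, as any conditionally valid scalar must be. The finite-sample constants are large, so we make no claim of a numerical gain at a hundred samples. Exact constants for general noise laws are not determined here.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–E contain the proofs of the results in Section 4.

## A Auxiliary Tools

The first lemma is a standard consequence of Chernoff's bound.

**Lemma 1 (Square-root band).** *For $\delta>0$, $\ \mathbb P(d(\hat S,S_\mu)\ge\delta)\le2ne^{-n\delta^2}$.*

*Proof.* The variables $\xi_i=S_\mu(\log V_i)$ are i.i.d. uniform. If $\hat S(w)=k/n$, then $\xi_{(k)}\le S_\mu(w)\le\xi_{(k+1)}$, with $\xi_{(0)}=0$ and $\xi_{(n+1)}=1$. Thus $d>\delta$ implies one of the $2n$ events

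$$\sqrt{\xi_{(k)}}<\sqrt{k/n}-\delta\quad(1\le k\le n),\qquad \sqrt{\xi_{(k+1)}}>\sqrt{k/n}+\delta\quad(0\le k<n).$$

Each is empty or implies a tail event at $k$ for a $\mathrm{Bin}(n,t)$ variable with $|\sqrt t-\sqrt{k/n}|=\delta$. Its probability is at most $e^{-n\,\mathrm{kl}(k/n,t)}\le e^{-n\delta^2}$, because $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$. Take a union bound. Continuity of the bound in $\delta$ covers the case of equality. □

**Gamma notation.** Rescaling $Z$ only shifts $\lambda$, so for gamma type we assume $Z^b\sim\mathrm{Gamma}(a,1)$, with survival function $\bar\Gamma$. At gap value $l$, put $\theta=e^{-bl}$. Then $V^b$ has density and survival function
$$f_\theta(v)=\theta^av^{a-1}e^{-\theta v}/\Gamma(a),\qquad \bar\Gamma(\theta v).$$
When convenient, we regard $\mu,\nu$ as laws of $\theta$ and $S_\mu,S_\nu$ as functions of $v$. This does not change $d$. Gaps $l\le0$ correspond to $\theta\ge1$.

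**Lemma 2 (Analytic test functions).** *Let $g$ be analytic on $\mathbb C\setminus(-\infty,0]$ and put $J(\theta)=-\theta g'(\theta)$. Suppose $0<B_1\le B_2$ and*

$$|J|\le B_2\min(|\theta|^{1/2},|\theta|^{-1})\ \text{ for }|\arg\theta|\le\tfrac{3\pi}4,\qquad |J|\le B_1|\theta|^{-1}\ \text{ for }\operatorname{Re}\theta\ge\tfrac12 .$$

*If $\nu$ is supported on $\theta\ge1$ and $d(S_\mu,S_\nu)\le2\epsilon$, then*

$$\Big|\int g\,d(\mu-\nu)\Big|\le C_a\big(\epsilon B_1\log(eB_2/B_1)+\epsilon^2B_2\big).$$

*Proof. Step 1: representation.* For $v,x>0$, define

$$\psi(v)=\frac{\Gamma(a)v^{-a}}{2\pi i}\int_{\operatorname{Re}\zeta=x}J(\zeta)\zeta^{-a}e^{\zeta v}d\zeta=\frac{\Gamma(a)}{2\pi i\,v}\int_{\operatorname{Re}z=xv}J(z/v)z^{-a}e^z\,dz .$$

Since $J(\zeta)\zeta^{-a}=O(|\zeta|^{-1-a})$, the integral converges absolutely and does not depend on $x$. Fubini's theorem and Cauchy's formula, with $x<\theta$, give

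$$\int_0^\infty\psi(v)\frac{(\theta v)^ae^{-\theta v}}{\Gamma(a)}\,dv=J(\theta)\qquad(\theta>0).\tag{5}$$

*Step 2: three contours.*

- For $v\le2$, the line $\operatorname{Re}z=1$ gives $|\psi(v)|\le CB_1$.
- For $v\ge2$, the line $\operatorname{Re}z=v/2$ gives $|\psi(v)|\le CB_1v^{-a}e^{v/2}$.
- Deform the line to the rays $\arg z=\pm3\pi/4$, $|z|\ge1$, joined by the unit arc through $1$. Using $|J(z/v)|\le B_2|z/v|^{1/2}$ gives $|\psi(v)|\le CB_2v^{-3/2}$.

Hence $\|\psi\|_1\le CB_2$. For $v\ge2$ we have $\bar\Gamma(v)\le Cv^{a-1}e^{-v}$. It follows that $|\psi|\sqrt{\bar\Gamma}\le C\min(B_1,B_2e^{-v/4})$ for all $v$, and so
$$\int|\psi|\sqrt{\bar\Gamma}\le CB_1\log(eB_2/B_1).$$

*Step 3: conclusion.* By (5), the function $\theta\mapsto\int\psi(v)\bar\Gamma(\theta v)\,dv$ has the same derivative as $g$ on $(0,\infty)$. Therefore $\int g\,d(\mu-\nu)=\int\psi\,(S_\mu-S_\nu)$. Finally, $S_\nu\le\bar\Gamma$ and $d\le2\epsilon$ give $|S_\mu-S_\nu|\le4\epsilon\sqrt{\bar\Gamma}+4\epsilon^2$. □

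The next lemma is a residue formula of the kind used for interpolation of functions of exponential type (Boas, 1954).

**Lemma 3 (An extremal pair).** *Let $\tau,y>0$ and $\phi_*=y/\tau<\rho$. For $j\in\mathbb Z$ put*
$$\phi_j=\frac{i\pi j}{2\tau},\qquad w_j=\frac{y\tanh y}{y^2+\pi^2j^2/4}.$$
*Then*
$$P_0=\sum_{j\text{ even}}w_j\delta_{\phi_j},\qquad P_1=\operatorname{sech}^2(y)\,\delta_{\phi_*}+\sum_{j\text{ odd}}w_j\delta_{\phi_j}$$
*are probability measures. If $H$ is even, analytic and bounded on the closed strip $|\operatorname{Re}\phi|\le\rho$, then*

$$\Big|\int H\,d(P_0-P_1)\Big|\le\frac{2\phi_*}{(\rho-\phi_*)\sinh(2\tau\rho)}\ \mathbb E|H(\rho+i\xi)|,$$

*where $\xi$ is a centered Cauchy variable of scale $\rho-\phi_*$.*

*Proof.* The partial fraction expansions of $\coth$ and $\tanh$ show that the even weights sum to $1$ and the odd weights to $\tanh^2y$. Consider the odd function

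$$\Phi(\phi)=\frac{2\phi_*\tanh y}{(\phi_*^2-\phi^2)\sinh(2\tau\phi)}.$$

Its residue is $(-1)^jw_j$ at $\phi_j$, and $-\frac12\operatorname{sech}^2y$ at each of $\pm\phi_*$. Integrate $H\Phi$ around rectangles with vertical sides $\operatorname{Re}\phi=\pm\rho$ and horizontal sides midway between consecutive $\phi_j$. On the horizontal sides $|\sinh2\tau\phi|\ge1$, so their contribution tends to zero. By symmetry,

$$\int H\,d(P_0-P_1)=\frac1\pi\int_{\mathbb R}(H\Phi)(\rho+it)\,dt .$$

On this line, $|\sinh2\tau\phi|\ge\sinh2\tau\rho$ and $|\phi^2-\phi_*^2|\ge(\rho-\phi_*)^2+t^2$. □

The last lemma uses a random fine partition, a standard device in impossibility proofs for conditional inference.

**Lemma 4 (Hiding the gap).** *For each $n$, let $\nu$ be a law on $(-\infty,0]$ and $\mu$ a law on $(-\infty,0]\cup\{r\}$, where $r>0$ and $\mu(\{r\})>p>0$. Suppose the total variation distance between the two resulting laws of $n$ i.i.d. scores tends to zero. Then for every $\eta_n$-tight rule there are gaps, with finitely many values in the support of $\mu$, such that $B=\{\lambda=r\}$ has probability at least $p$ and*

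$$\mathbb P\big(\tilde s(X)\le(1+\eta_n)u\mid X\in B\big)\to1 .$$

*If also $r\to0$, $\eta_n=o(r)$, and $f_Z$ is continuous at $u$, then*

$$\mathbb E\,\mathrm{Def}(\tilde s)\ge(1-o(1))\,uf_Z(u)\,p\,r.\tag{6}$$

*Proof.* Fix $n$ and partition the covariate space into $m$ cells of equal probability. Draw the values of $\lambda$ on the cells independently, either all from $\nu$ or all from $\mu$. The $n+1$ covariates lie in distinct cells except with probability at most $(n+1)^2/m$. As $m\to\infty$, the joint law therefore converges in total variation to one in which $\lambda(X_1),\dots,\lambda(X_n),\lambda(X)$ are i.i.d. and independent of the covariates.

In this limit, the event $E=\{\tilde s(X)\le(1+\eta_n)u\}$ is independent of $\lambda(X)$. Under $\nu$ we have $s^*\le u$, so tightness gives $E$ probability $1-o(1)$. By the total variation hypothesis, its probability under $\mu$ exceeds $1-\delta_n$ for some $\delta_n\to0$.

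Under $\mu$, the average over $\lambda$ of the bounded quantity
$$\mathbb P(E,\,X\in B\mid\lambda)-(1-\delta_n)\,\mathbb Q(X\in B)$$
thus has a positive limit as $m\to\infty$. By the law of large numbers, $\mathbb Q(X\in B)\ge p$ with probability tending to one. Some realization of $\lambda$ therefore has $\mathbb Q(X\in B)\ge p$ and makes the displayed quantity positive.

On $E\cap\{X\in B\}$, the coverage is at most $F_Z((1+\eta_n)ue^{-r})$. This gives (6). □

## B Proof of Theorem 1

Let $\mathcal E=\{d(\hat S,S_\mu)<\epsilon-n^{-1/2}\}$. By Lemma 1, $\mathbb P(\mathcal E)\ge1-\beta$. We work on $\mathcal E$ and use the inequality $\|S-S'\|_\infty\le2d(S,S')$.

*Step 1: width.* Let $\mu'$ be the law of $\min(\lambda(X),\lambda_n)$. Then $0\le S_\mu-S_{\mu'}\le1/n$, so $d(S_\mu,S_{\mu'})\le n^{-1/2}$. Thus $\mu'$ is feasible and $\hat\ell\le\lambda_n$.

If $\hat s_{\rm cp}=\infty$, then $\alpha<1/(n+1)\le2\epsilon$ and the second claim of (a) is trivial. Otherwise, the empirical distribution function at $\hat s_{\rm cp}$ is almost surely at most $1-\alpha+2/n$. Hence

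$$F_Z(\hat s_{\rm cp}e^{-\lambda_n})-\tfrac1n\le1-S_\mu(\log\hat s_{\rm cp})\le1-\alpha+\tfrac2n+2\epsilon-\tfrac2{\sqrt n}.$$

Since $3/n\le2/\sqrt n$, part (a) follows.

*Step 2: reduction.* Fix $t>\hat\ell$ and a feasible $\nu$ supported on $(-\infty,t]$. Subtract $t$ from all gap values. Then

$$\nu((-\infty,0])=1,\qquad d(S_\mu,S_\nu)\le2\epsilon,\tag{7}$$

and the scalar $ue^t$ has conditional coverage $F_Z(ue^{-\lambda(x)})$. A coverage or deficit bound derived from (7) passes to $\hat s$ on letting $t\downarrow\hat\ell$. We use this reduction again in Appendices C and D.

*Step 3: a band-limited test function.* Let $\mathrm{sh}(z)=\sinh\sqrt z/\sqrt z$, which is entire. Put $D=L/T$ and $\kappa=TL/16$, and define

$$g(l)=\frac\kappa2\,\mathrm{sh}\Big(\frac{T^2l(D-l)}{16}\Big)^4,\qquad G(l)=\int_{-\infty}^lg .$$

This is a power of the transform of the classical Kaiser–Bessel window. It is nonnegative on $\mathbb R$. Since $|\mathrm{sh}(z)|\le e^{\sqrt{|z|}}$, it has exponential type at most $T$.

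For $l<0$, the argument of $\mathrm{sh}$ is at most $-\kappa|l|$, so $g(l)\le\frac\kappa2\min(1,(\kappa l)^{-2})$. Hence $G(0)\le1$, and by symmetry $\int_D^\infty g\le1$. On $[0,D]$ the argument is at most $L^2/64$. Therefore

$$\|g\|_1\le2+\tfrac{L^2}{32}e^{L/2}\le2e^L .$$

For $0\le l\le D/2$ the argument is at least $\kappa l/2$. Since $\mathrm{sh}$ is increasing and at least $1$ on $[0,\infty)$,

$$G(r)\ge\int_0^{\kappa r/2}\mathrm{sh}(z)\,dz=2\cosh\sqrt{\kappa r/2}-2\ge e^{\sqrt{\kappa r/2}}-2\qquad(0\le r\le D/2).\tag{8}$$

*Step 4: deconvolution.* Put $\Delta(l)=\mu((l,\infty))-\nu((l,\infty))$. Then $\Delta*f_W=S_\mu-S_\nu$, which has sup-norm at most $4\epsilon$. Let $\check g(l)=g(-l)$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-T,T]$. Thus $\check g=\check g*m*f_W$ for every $m$ in the definition of $N(T)$. Taking the infimum over $m$,

$$\Big|\int G\,d(\mu-\nu)\Big|=\Big|\int g\Delta\Big|=|(\check g*\Delta)(0)|\le2e^L\cdot N(T)\cdot4\epsilon=1 .$$

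Since $\int G\,d\nu\le G(0)\le1$, we get $\int G\,d\mu\le2$.

*Step 5: conclusion.* Suppose $\lambda(x)>0$ and put $r=\min(\lambda(x),D/2)$. As $G$ is nonnegative and increasing, $p(x)G(r)\le2$. By (8),
$$\sqrt{\kappa r/2}\le\log(4/p(x)).$$
If $r=D/2$, the left side equals $L/8$, contradicting $p(x)>4e^{-L/8}$. Hence $\lambda(x)\le32\log^2(4/p(x))/(TL)$, and (3) gives (4).

The deficit bound follows from $\mathbb Q(p(X)\le t)\le t$ and $32\int_0^1\log^2(4/t)\,dt<215$. □

## C Proof of Theorem 2 and Corollary 1

Assume (7), use the gamma notation, and write $\tau=\tau_n\ge1$.

*Step 1: the test function.* The map $\phi\mapsto\theta=\cos^2\phi$ takes the strip $|\operatorname{Re}\phi|<\pi/2$ onto $\mathbb C\setminus(-\infty,0]$ and identifies only $\phi$ with $-\phi$. Even analytic functions of $\phi$ are therefore analytic in $\theta$. For $\phi=s+it$,

$$\operatorname{Re}\theta=\tfrac12(1+\cos2s\cosh2t),\qquad|\theta|\le\tfrac12(1+\cosh2t).\tag{9}$$

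In particular, $\operatorname{Re}\theta\ge\frac12$ exactly when $|s|\le\pi/4$. Define

$$g(\theta)=\frac{2\cosh^2(\tau\phi)}{1+\theta}.$$

For $\theta\ge1$, $\phi$ is imaginary and $0\le g\le1$. For $0<\theta\le1$, $g\ge\cosh^2(\tau\arccos\sqrt\theta)$. Differentiating,

$$J(\theta)=\frac{2\theta\cosh^2(\tau\phi)}{(1+\theta)^2}+\frac{\tau\cot\phi\,\sinh(2\tau\phi)}{1+\theta}.$$

On the strip, $|\sin\phi|\ge\frac2\pi|\phi|$ and $|\cos\phi|^2\le1+|\sin\phi|^2$. Hence

$$|\cot\phi|\le C\,\frac{\min(1,|\theta|^{1/2})}{\min(1,|\phi|)} .$$

Also $|\cosh\tau\phi|^2\le e^{2\tau|s|}$ and $|\sinh2\tau\phi|\le2\tau\min(1,|\phi|)e^{2\tau|s|}$. For $|\arg\theta|\le3\pi/4$ we have $|1+\theta|\ge c(1+|\theta|)$, so on that sector

$$|J(\theta)|\le C\tau^2e^{2\tau|s|}\min(|\theta|^{1/2},|\theta|^{-1}).$$

*Step 2: the main inequality.* Lemma 2 applies with $B_1=C\tau^2e^{\pi\tau/2}$ and $B_2=C\tau^2e^{\pi\tau}$. We have $e^{\pi\tau}=n/\log^{10}n$ and $\epsilon\le C\sqrt{\log n/n}$, so its bound is $O(\log^{-3/2}n)$.

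Put $\theta(x)=e^{-b\lambda(x)}$, and put $\phi(x)=\arccos\sqrt{\theta(x)}$ where $\lambda(x)>0$. For large $n$,

$$\mathbb E\big[\cosh^2(\tau\phi(X))\,;\ \lambda(X)>0\big]\le\int g\,d\mu\le1+1/\log n.\tag{10}$$

Inputs with $\lambda(x)\le0$ have coverage at least $1-\alpha$. The others have coverage $F_Z(u\cos^{2/b}\phi(x))$, and we consider only these below.

*Step 3: part (a).* Since $\phi(x)$ increases with $\lambda(x)$, inequality (10) gives $p(x)\cosh^2(\tau\phi(x))\le1+1/\log n$. That is, $\phi(x)\le\phi_n(x)$.

*Step 4: part (b).* Taylor expansion at $0$ and boundedness give, for all $0\le\phi<\pi/2$,

$$1-\alpha-F_Z(u\cos^{2/b}\phi)\le\frac{uf_Z(u)}b\phi^2+C\phi^4\le\Big(\frac{uf_Z(u)\Lambda^2}{b\tau^2}+\frac{C'}{\tau^4}\Big)\cosh^2(\tau\phi).$$

Integrate using (10), and recall that $\tau\sim(\log n)/\pi$.

*Step 5: part (c).* If $p(x)\ge n^{-\gamma}$, Step 3 gives $\phi(x)\le\pi\gamma/2+o(1)$. Thus $\theta(x)\ge\cos^2(\pi\gamma/2)-o(1)$. For the other branch, evaluate (7) at $v=\log n$:

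$$n^{-\gamma}\,\bar\Gamma(\theta(x)\log n)\le S_\mu(\log n)\le2\bar\Gamma(\log n)+8\epsilon^2=n^{-1+o(1)} .$$

Since $\bar\Gamma(v)\ge ce^{-v}/(1+v)$ and $\theta(x)\le1$, this yields $\theta(x)\ge1-\gamma-o(1)$. □

*Proof of Corollary 1.* Fix $0<\gamma<\gamma(A)$, so that $\Theta(\gamma)>A^{-b}$. By part (c) and strict monotonicity of $F_Z$, for large $n$ every $x$ with $p(x)\ge n^{-\gamma}$ has $A\hat se^{-\lambda(x)}\ge u$. The remaining inputs have probability at most $n^{-\gamma}$. Let $\gamma\uparrow\gamma(A)$. □

## D Proof of Theorem 3

Assume (7). If $\sup\lambda\le0$, there is no deficit. Otherwise $\lambda\ge-\sigma$ everywhere. For odd $k$, let $\mathsf T_k$ be the Chebyshev polynomial and set

$$z=\frac{1-\theta}{1+\theta}=\tanh\frac{bl}2,\qquad g=1+\mathsf T_k\Big(1+\frac{4z}{b\sigma}\Big).$$

This function has three properties.

- For $l\le0$, $g\le2$, because $\mathsf T_k\le1$ on $(-\infty,1]$.
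- For $l\ge-\sigma$, $g\ge0$, because the argument of $\mathsf T_k$ is at least $-1$.
- For $l\ge0$, $g\ge4k^2z/(b\sigma)$, because $\mathsf T_k(1+x)\ge1+k^2x$ for $x\ge0$.

On $|\arg\theta|\le3\pi/4$ we have $|z|\le C$ and $|\theta z'(\theta)|\le C\min(|\theta|,|\theta|^{-1})$. The coefficients of $\mathsf T_k$ grow at most exponentially in $k$. Lemma 2 therefore applies with $B_1=B_2=(C_1/\sigma)^k$, for some constant $C_1\ge e$.

By (3), the coverage loss at $l\ge0$ is at most $\min(1,C_0l)\le Cz$. The deficit is thus at most

$$\frac{C\sigma}{k^2}\int g\,d\mu\le\frac{C\sigma}{k^2}\big(1+\epsilon(C_1/\sigma)^k\big).$$

Put $k_0=\log(1/\epsilon)/\log(C_1/\sigma)$. If $k_0\ge1$, take the largest odd $k\le k_0$. Then $k\ge k_0/3$, and the bound is at most $CD_n(\sigma)$. If $k_0<1$, then $\sigma<C_1\epsilon$, and $k=1$ gives $C\epsilon$. □

## E Proof of Theorem 4 and Proposition 1

Write $f_\mu,f_\nu$ for the mixture densities of one observation. The total variation hypothesis of Lemma 4 holds whenever their $L^1$ distance, squared Hellinger distance or $\chi^2$ divergence is $o(1/n)$.

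*Step 1: indistinguishable gamma mixtures.* Put
$$\pi\tau=\log n+(3a+2)\log\log n,\qquad\rho=\pi/4-1/\tau.$$
Choose $y>0$, possibly depending on $n$, with $\limsup y/\tau<\pi/4$. Push the measures of Lemma 3 forward by $\theta=\cos^2\phi$, keeping the names $P_0,P_1$. All their atoms lie in $[1,\infty)$, except the atom of $P_1$ at $\cos^2\phi_*$.

For large $n$, $\cos2\rho=\sin(2/\tau)\ge1/\tau$. By (9), on $|\operatorname{Re}\phi|\le\rho$,

$$|\theta|\le\tau\operatorname{Re}\theta,\qquad2\operatorname{Re}\theta-1\ge1/\tau .$$

The first inequality gives $|f_\theta(v)|\le\tau^af_{\operatorname{Re}\theta}(v)$, which is bounded in $\phi$ for each $v>0$. Apply Lemma 3 to $H(\phi)=f_{\cos^2\phi}(v)$. With $\vartheta=\operatorname{Re}\cos^2(\rho+i\xi)$,

$$|f_{P_1}(v)-f_{P_0}(v)|\le C\tau^ae^{-\pi\tau/2}\,\mathbb Ef_\vartheta(v).$$

Let $\Pi$ be the law of $\vartheta\vee1$, and define

$$\nu=(1-\tau^{-1})P_0+\tau^{-1}\Pi,\qquad\mu=(1-\tau^{-1})P_1+\tau^{-1}\Pi .$$

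Then $f_\nu\ge\tau^{-1}\mathbb Ef_{\vartheta\vee1}$. By Cauchy–Schwarz,

$$\int\frac{(f_\mu-f_\nu)^2}{f_\nu}\le C\tau^{2a+1}e^{-\pi\tau}\ \mathbb E\int\frac{f_\vartheta^2}{f_{\vartheta\vee1}} .$$

The inner integral equals $1$ if $\vartheta\ge1$. Otherwise it equals $\vartheta^{2a}(2\vartheta-1)^{-a}\le\tau^a$. The divergence is therefore $O(\tau^{3a+1}e^{-\pi\tau})=o(1/n)$. Lemma 4 applies with

$$r=-\frac2b\log\cos\frac y\tau,\qquad\text{any }\ 0<p<(1-\tau^{-1})\operatorname{sech}^2y.\tag{11}$$

*Step 2: part (a).* Let $y$ maximize $y/\cosh y$, and take $p\to\operatorname{sech}^2y$. Then $r\sim y^2/(b\tau^2)$ and $pr\sim\pi^2\Lambda^2/(b\log^2n)$. Apply (6).

*Step 3: part (b).* With (11), Lemma 4 bounds the coverage on $B$ by $F_Z((1+\eta_n)u\cos^{2/b}(y/\tau))$, with conditional probability tending to one.

For fixed $p$, let $y\uparrow\operatorname{arccosh}(p^{-1/2})$ slowly enough that (11) holds. Since $\eta_n=o(\tau^{-2})$, the factor $1+\eta_n$ is absorbed in the $o(1)$ of the statement.

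For $p=n^{-\gamma}$ with $\gamma<\frac12$, take $y=\frac\gamma2\log n$. Then $\operatorname{sech}^2y\sim4n^{-\gamma}$ and $y/\tau\to\pi\gamma/2<\pi/4$, which proves the claim. The case $\gamma=\frac12$ follows by using a slightly smaller exponent, since $\Theta$ is continuous.

For $\gamma>\frac12$ we use a sparse mixture, as in Cai et al. (2011). Fix $\theta_0\in(1-\gamma,\theta)$ and choose $k\in(1/\gamma,2]$ with $k(1-\theta_0)<1$. In the variable $\theta$, take
$$\nu=\delta_1,\qquad\mu=(1-2p)\delta_1+2p\,\delta_{\theta_0}.$$
For $\zeta\ge-1$ we have $(\sqrt{1+\zeta}-1)^2\le\min(|\zeta|,\zeta^2)\le|\zeta|^k$. Hence

$$\int\big(\sqrt{f_\mu}-\sqrt{f_\nu}\big)^2\le(2p)^k\int|f_{\theta_0}/f_1-1|^kf_1=O(n^{-\gamma k})=o(1/n).$$

The integral is finite because $k(1-\theta_0)<1$. Lemma 4 applies with $e^{-r}=\theta_0^{1/b}$.

Finally, for $\gamma\in(\gamma(A),1)$ choose $\theta\in(\Theta(\gamma),A^{-b})$. The rule $A\tilde s$ then undercovers an expected fraction at least $(1-o(1))n^{-\gamma}$ of inputs.

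*Step 4: part (c).* We use classical moment matching. Write $\sigma=\sigma_n$ and $k=\lceil2\log n/\log(e/\sigma)\rceil$, so that $k\asymp\log n/\log(e/\sigma)$. Let $x_0,\dots,x_k$ be the extremal points of $\mathsf T_k$ in $[-1,1]$, and put $x_*=1+k^{-2}$.

Lagrange interpolation gives $P(x_*)=\sum_jc_jP(x_j)$ for every polynomial $P$ of degree at most $k$. The sign of $c_j$ is $\mathsf T_k(x_j)$. Thus
$$\sum_jc_j=1,\qquad\sum_j|c_j|=\mathsf T_k(x_*)\le\cosh\sqrt2<3,$$
and $M:=\sum_jc_j^+<2$. The probability measures

$$M^{-1}\sum_jc_j^+\delta_{x_j}\qquad\text{and}\qquad M^{-1}\Big(\delta_{x_*}+\sum_jc_j^-\delta_{x_j}\Big)$$

share their first $k$ moments. Let $\nu,\mu$ be their images under $x\mapsto l=R\sigma(x-1)/(2e)$, where $R=\min(1,1/b)$. Both are supported on $|l|\le R\sigma/e$, an interval of length less than $\sigma$. The law $\mu$ has mass greater than $\frac12$ at $r=R\sigma/(2ek^2)\asymp D_n(\sigma)$.

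The density $f_W(w)=b\exp(abw-e^{bw})/\Gamma(a)$ satisfies $\|f_W(\cdot+iv)\|_1=(\cos bv)^{-a}\le2^a$ for $|v|\le R$. Cauchy's formula gives $\|f_W^{(j)}\|_1\le2^aj!R^{-j}$. Expanding $f_W(\cdot-l)$ to order $k$ and using the matched moments,

$$\|f_\mu-f_\nu\|_1\le2^{a+1}(\sigma/e)^{k+1}=O(n^{-2}).$$

Apply (6) with $p=\frac12$.

*Step 5: part (d).* Use Lemma 3 with $\tau=\log n$, $y=1$ and $\rho=1$. Let $\nu,\mu$ be the images of $P_0,P_1$ under $l(\phi)=-R_n\log\cos\phi$. The imaginary nodes map into $(-\infty,0]$. The remaining atom has mass $\operatorname{sech}^21>\frac25$ and lies at $r\sim R_n/(2\log^2n)$.

On the strip, $|\arg\cos\phi|\le|\operatorname{Re}\phi|\le1$, so $|\operatorname{Im}l(\phi)|\le R_n$. Apply Lemma 3 to $H(\phi)=f_W(w-l(\phi))$ and integrate over $w$:

$$\|f_\mu-f_\nu\|_1\le\frac{2n}{(\tau-1)\sinh2\tau}=o(1/n).$$

Apply (6) with $p=\frac25$. □

*Proof of Proposition 1.* Let $U\sim\mathrm{Exp}(1)$ and $G\sim\mathcal N(0,1)$ be independent. Then $\sqrt{2U}\,G$ has characteristic function $1/(1+\omega^2)$, so it is standard Laplace.

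Under standard Laplace errors with $\lambda\equiv0$, we have $s^*=\log(1/\alpha)$. Hence $\tilde s(X)\le2\log(1/\alpha)$ with probability tending to one.

Now take Gaussian errors, and apply the partition construction of Lemma 4 with $\mu$ the law of $\frac12\log(2U)$. In the limit of fine partitions, the data have the same law as in the Laplace model, and $\lambda(X)\sim\mu$ is independent of $\tilde s(X)$. The worst-case expected deficit is therefore at least

$$(1-o(1))\int\Big(1-\alpha-\mathbb P\big(|G|\le2e^{-l}\log(1/\alpha)\big)\Big)_+\,\mu(dl).$$

The integral is positive because $\mu$ has unbounded upper support. □
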